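# Connecting the Observed Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent multinomial model the data are a linear function $y=Ax$ of unobserved counts, and Markov chain Monte Carlo requires a set of moves that connects the fiber of nonnegative integer solutions. Schofield and Bonner (2015) showed that a basis of the kernel of $A$ can fail to do this, and that the standard remedy, a Markov basis, soon becomes too hard to compute. A Markov basis connects the fiber of every possible data set, whereas an analysis involves only one. We study how many moves one fiber needs. If the kernel has dimension $n$, then $2\cdot40^n$ moves suffice for every $A$ and $y$, and more than $2^{n-2}$ may be necessary. Markov bases admit no bound in terms of $n$. If the circuits of $A$ have bounded $1$-norm, then $O(n)$ moves suffice, although a Markov basis may have size an arbitrarily high power of $n$. For matrices with $r$ rows and distinct columns with entries bounded by $\Delta$, the worst case is $(2r\Delta)^{\Theta(r)}$. Finally, for a class of models containing all three examples of Schofield and Bonner, we construct a connecting set of size $2^{O(K^2)}\log N$ for $K$ occasions and total count at most $N$. Markov bases in this class can be doubly exponential in $K$.

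## 1 Introduction

Capture-recapture data are often an imperfect record of what happened in the field. Animals are misidentified, marks of different kinds cannot be linked, and lists of people are released only as summaries. Link et al. (2010) treated such problems by writing the observed counts as
$$y=Ax, \tag{1}$$
where $x$ counts the true histories and the configuration matrix $A$ is known. Their sampler updates $x$ by adding a vector drawn from a fixed set $\mathcal B\subset\ker(A)$, and then accepting or rejecting the result. It is valid only if $\mathcal B$ connects the nonnegative integer solutions of (1).

Schofield and Bonner (2015), hereafter SB, showed that a lattice basis need not connect these solutions and that the resulting inference can be badly wrong. They proved that a particular lattice basis does work when $A$ is binary and contains the identity matrix. For other models they used a Markov basis (Diaconis and Sturmfels, 1998), but could not compute one for their band misreading model beyond four occasions. They concluded that new methods were needed for models outside their theorem.

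Markov bases can indeed be arbitrarily complicated (De Loera and Onn, 2006). However, they do more than the sampler requires, because they serve every $y$ at once. SB pointed out that the moves needed depend on the data, and that a set connecting only the observed fiber, a Markov subbasis (Chen et al., 2006), is enough. This leaves open whether the difficulty lies in the individual fibers or in the demand to connect all of them with one set.

Small subbases are known under special conditions on the model and the data (e.g., Chen et al., 2006; Rapallo and Yoshida, 2010; Hazelton et al., 2024). Malkin (2006) computes truncated bases, which connect a fiber together with all the smaller fibers below it. Another approach generates moves as the chain runs (Dobra, 2012), and Bonner et al. (2016) developed it for band misreading. The closest general result we know is in the plane. There three moves always suffice (Crombez, 2021), and two may not (Windisch, 2016; Crombez, 2021). Crombez observed that his theorem does not extend to three dimensions.

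We show that much of the size of a Markov basis comes from serving all data sets at once. Table 1 summarizes the results. Every entry in its last column holds for all $y$, with no assumption that counts are positive or large. The first three have the best possible form.

| Assumption on $A$ | A Markov basis may need | Any one fiber needs at most |
|---|---|---|
| kernel of dimension $n\ge2$ | arbitrarily many moves | $2\cdot 40^n$ |
| circuits of $1$-norm at most $2m+1$ | order $n^m$ | $O_m(n)$ |
| $r$ rows, $d$ columns, entries bounded by $\Delta\ge 2$ | $\Delta^{\Omega(r^2)}$ | $d+(2r\Delta)^{O(r)}$ |
| $2^{O(K)}$ histories, $O(K)$ side constraints | $2^{2^{\Omega(K)}}$ | $2^{O(K^2)}\log N$ |

*Table 1: Numbers of moves. Circuits are defined in Section 2 and side constraints in Section 6.*

Section 2 gives definitions and one example that accounts for the middle column. Sections 3 to 6 take the four rows in turn. Complete proofs are in the supplementary materials at the end.

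## 2 Markov bases and subbases

Let $A$ be an integer matrix with $r$ rows and $d$ columns, and let $n=\dim\ker(A)$. The fiber of $y$ is
$$\mathcal F_y=\{x\in\mathbb N^d: Ax=y\},\qquad \mathbb N=\{0,1,\ldots\}.$$
We assume that the fiber of interest is finite and nonempty, so $\ker(A)$ contains no nonzero nonnegative vector. A zero column, such as that of the null history, can be set aside at the cost of one move.

A *move* is an element of the lattice $\Lambda=\ker(A)\cap\mathbb Z^d$. A *circuit* is a nonzero move with minimal support and coprime entries. A set $\mathcal B$ of moves *connects* $\mathcal F_y$ if any two of its points are joined by a walk inside $\mathcal F_y$ with steps in $\pm\mathcal B$. In that case the sampler of Section 1 is irreducible for every target that is positive on the fiber. A *Markov basis* connects every fiber of $A$. We write
$$\mu(\mathcal F_y)=\min\{|\mathcal B|:\mathcal B\text{ connects }\mathcal F_y\}.$$
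Clearly $\mu(\mathcal F_y)$ is at least the dimension of the affine hull of the fiber. When that dimension is $n$, the size of a lattice basis is therefore the least one can hope for.

To see how far apart the two notions can be, suppose that stratum $g=1,\ldots,n$ contains $y_g$ individuals. Of these, $a_g$ are misidentified and $a_g'$ are not, and errors occur in $v$ batches of size $m\ge2$:
$$a_g+a_g'=y_g\quad(g=1,\ldots,n),\qquad \sum_g a_g-mv=0. \tag{2}$$
The kernel has dimension $n$, and the circuits have $1$-norm $4$ or $2m+1$. Whenever $\sum_g y_g=m$, the fiber consists of the two points $(a,a',v)=(0,y,0)$ and $(y,0,1)$. Their difference is a different move for each such $y$. Hence every Markov basis has at least
$$\binom{m+n-1}{n-1} \tag{3}$$
elements. Yet $n$ moves connect any one fiber. At most $n-1$ of them transfer an error between consecutive nonempty strata, and one more adds a fixed batch of errors.

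This gives the first two rows of Table 1. For the others, take $m=\Delta^s$ and replace the last equation in (2) by the $s$ equations
$$\sum_g a_g=\Delta v_1,\quad v_1=\Delta v_2,\quad\ldots,\quad v_{s-1}=\Delta v_s. \tag{4}$$
With $n=s$ there are $r=2s$ rows, and (3) is at least $(\Delta^s/s)^{s-1}=\Delta^{\Omega(r^2)}$. With $\Delta=2$ and $n=2^s$, the count (3) is at least $2^{2^s-1}$.

## 3 General Configuration Matrices

Our first result makes no assumption on the number of rows, the size of the entries or the data.

**Theorem 1.**

*(i) Every fiber of a matrix whose kernel has dimension $n$ satisfies $\mu(\mathcal F_y)\le 2\cdot40^n$.*

*(ii) For every $n\ge2$ there is such a fiber with $\mu(\mathcal F_y)>2^{n-2}$.*

Equivalently, the integer points of any bounded convex set in $\mathbb R^n$ can be connected using $2^{O(n)}$ vectors, and exponential growth is unavoidable.

The obstacle in (i) is that a fiber need not resemble the polytope containing it. Its points may lie in several distant clusters near the boundary, each with its own shape. We use Doignon's (1973) integer version of Helly's theorem to cover the fiber by at most $4^n$ caps of the polytope, each cut off at a point of the fiber. A volume argument shows that each cap is comparable in size to the largest symmetric region about that point. Exponentially many moves then bring every point of the cap into this region and on to its center.

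The exponent can be reduced when some histories are redundant. Suppose that one column of $A$ is a nonnegative integer combination of the others. A single move lowers the corresponding count by one whenever it is positive, so the column can be deleted at the cost of that move. If repeated deletion leaves a matrix with kernel dimension $e$, then
$$\mu(\mathcal F_y)\le n-e+2\cdot40^{e}.$$
When $e=0$, the $n$ deletion moves suffice by themselves. For simple corruptions they form the lattice basis of SB. Thus the excess over a lattice basis is controlled by $e$ alone.

## 4 Stratified Studies and Bounded Circuits

Many models are large because a small model is repeated over sites, years or groups. Suppose that stratum $g$ has latent counts $x_g$ and its own data, while further statistics are available only in pooled form:
$$Dx_g=y_g\quad(g=1,\ldots,G),\qquad C\sum_{g=1}^G x_g=y_0. \tag{5}$$
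We assume that $\ker(D)$ contains no nonzero nonnegative vector. Here $n$ grows in proportion to $G$, and Theorem 1 can be improved from exponential to linear.

**Theorem 2.**

*(i) For each $D$ there is a constant $c(D)$ such that every fiber of (5) is connected by at most $c(D)\,G$ moves. The constant does not depend on $C$.*

*(ii) There is a function $f$ such that, if every circuit of $A$ has $1$-norm at most $\gamma$, then $\mu(\mathcal F_y)\le f(\gamma)\,n$ for every $y$.*

So for all these models, a constant multiple of the size of a lattice basis is enough.

Markov bases behave very differently. Take $D=(1,1,1)$ and $C=(0,1,m)$ with $m\ge2$. Put one individual in each of $m$ chosen strata, and let $y_0=m$. Any move away from the point with all individuals in the middle cell changes exactly those $m$ strata. A Markov basis therefore has at least $\binom Gm$ elements.

Three-way tables with fixed two-way margins also have the form (5). The minimal Markov basis for $3\times3\times G$ tables has order $G^5$ elements (Aoki and Takemura, 2003). By Theorem 2, any one fiber of $I\times J\times G$ tables needs only $O_{I,J}(G)$ moves.

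The proof splits each stratum into pieces of finitely many types. Exchanges between neighboring pieces can then bring any required configuration to a fixed position, so that each complicated move is needed in only one place.

## 5 Example: Sufficient Statistics

In the second example of SB, the counts of $2^K-1$ capture histories are replaced by $2K+1$ summary statistics. The matrix has few rows, small entries and a very large kernel. For matrices of this shape we can determine the worst case.

From here on, $\Delta\ge1$ is an integer. We let $N\ge1$ be a known upper bound for $\sum_i x_i$ on the fiber and put $L=\lfloor\log_2N\rfloor+1$.

**Theorem 3.** *There are absolute constants $c_1,c_2,r_0>0$ with the following properties.*

*(i) If $A$ has $r$ rows and entries of absolute value at most $\Delta$, then $\mu(\mathcal F_y)\le d+(2r\Delta)^{c_1r}$ for every $y$.*

*(ii) Under the same assumptions, a connecting set of at most $d+(2r\Delta)^{c_1r}L$ moves can be computed in time $(2r\Delta)^{c_1r}$ times a polynomial in the input length.*

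*(iii) For all $r\ge r_0$ and $\Delta\ge1$, some matrix with $r$ rows, $O(r\log(2r\Delta))$ columns and entries in $\{0,\ldots,\Delta\}$ has a fiber with $\mu(\mathcal F_y)\ge(2r\Delta)^{c_2r}$.*

Finding a single point of the fiber takes time of the same form as in (ii) (Eisenbrand and Weismantel, 2020). Under the exponential time hypothesis, the exponent $r\log r$ cannot be improved for that task, even for binary matrices (Knop et al., 2020). In the worst case, then, constructing an irreducible sampler is about as hard as finding its starting value.

For the statistics used by SB we have $r=2K+1$ and $\Delta\le K$, which gives $K^{O(K)}=d^{O(\log\log d)}$ moves. The same bound holds for any other release of $O(K)$ linear summaries with integer coefficients of polynomial size in $K$.

## 6 Example: Band Misreading and Related Errors

Misidentification models have a row for each observable history, so $r$ is exponential in $K$. Most of these rows have a simple form. We say that $A$ has *$s$ side constraints* if, after $s$ rows are removed, each column is either zero or has a single nonzero entry, equal to $1$.

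All three examples of SB have $O(K)$ side constraints.

- In the band misreading model each true history produces one observed history. The side constraints are the $K-1$ equations balancing false positives against false negatives.
- In model $\mathrm M_{t\alpha}$ each true history produces at most one observed history with two or more captures. The side constraints are the $K$ rows for single captures.
- In the sufficient statistics model all $2K+1$ rows can be treated as side constraints.

**Theorem 4.** *Suppose that $A$ has $s$ side constraints, with entries of absolute value at most $\Delta$. For every $y$, a set of at most*
$$(8\Delta d)^{s+2}L$$
*moves connecting $\mathcal F_y$, together with a point of $\mathcal F_y$, can be computed in time $(8\Delta d)^{s}$ times a polynomial in the input length.*

When $d$ and $\Delta$ are $2^{O(K)}$ and $s=O(K)$, this gives $2^{O(K^2)}L$ moves. The construction needs no analysis of the particular error process. It applies unchanged if ghosts and misread bands occur together, or if the balance equations are split among a fixed number of band colors.

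No Markov basis can be this small throughout the class, because (4) with $s=K$ requires doubly exponentially many moves. On the other hand, Theorem 3(iii) shows that the bound for one fiber cannot be reduced to $2^{O(K)}L$, as its examples have $N=O(K\log K)$.

## 7 Discussion

SB showed that a lattice basis cannot be trusted to connect the observed fiber. Our results show that the gap can be closed with far fewer moves than a Markov basis may contain, provided that the moves are chosen after the data are seen. This choice does not affect the target distribution, which already conditions on $y$.

There are two limitations. First, the constants are large. Theorems 1 and 2 are existence results, and we have not implemented the algorithms in Theorems 3 and 4. For the specific band misreading model, the dynamic moves of Bonner et al. (2016) remain the natural practical choice.

Second, connectivity does not imply rapid mixing, and Theorem 1 has no analogue for mixing times. Consider
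$$x_1+x_2+mx_5=m,\qquad x_3+x_4+mx_6=m,\qquad x_5+x_6=1.$$
Here $n=3$, and the fiber consists of two segments of $m+1$ points. A move from one segment to the other determines both of its endpoints. For the uniform target and any fixed distribution on moves, the stationary probability of crossing in one step is therefore at most $1/(m+1)$.

Several questions remain. The best base in Theorem 1 lies between $2$ and $40$. The proof of the lower bound suggests a connection with Hadwiger's illumination problem. We do not know whether $d^{O(1)}(2s\Delta)^{O(s)}$ moves suffice in Theorem 4. Nor do we know whether polynomially many moves connect each fiber of a totally unimodular matrix.

## Supplementary Materials

### A. Proof of Theorem 1

We may assume that $n\ge1$. Write $\mathcal F=\mathcal F_y$ and
$$P=\{x\in\mathbb R^d:Ax=y,\ x_i\ge-\tfrac12\text{ for all }i\}.$$
This is a polytope of dimension $n$. Its integer points are exactly $\mathcal F$, and they lie in its relative interior. All volumes below are $n$-dimensional.

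For $w\in P$, let
$$M(w)=(P-w)\cap(w-P),\qquad \phi(w)=\operatorname{vol}(M(w))^{1/n}.$$
The sets $w+M(w)\subset P$ are the regions of Macbeath (1952). Since
$$M((1-t)w+tw')\supset(1-t)M(w)+tM(w')\qquad(0\le t\le1),$$
the Brunn–Minkowski inequality shows that $\phi$ is concave. For each $z\in\mathcal F$ we can therefore fix a linear functional $\ell_z$ on $\ker(A)$ such that
$$\phi(w)\le\phi(z)+\ell_z(w-z)\qquad(w\in P). \tag{6}$$
Define the *cap* at $z$ by
$$Q_z=\{w\in P:\ell_z(w-z)\le0\}.$$
Let $\|\cdot\|_z$ be the norm on $\ker(A)$ with unit ball $M(z)$.

**Lemma 1.** *Let $S$ be a nonempty intersection of $\mathcal F$ with a coset of $2\Lambda$. Then $S$ is covered by at most $2^n$ caps $Q_z$ with $z\in S$.*

*Proof.* Doignon's (1973) theorem states that if finitely many convex sets in $\mathbb R^n$ have no common point in a given lattice, then some subfamily of at most $2^n$ of them has none. Apply it to the convex sets $P\setminus Q_z$, $z\in S$, and to the coset containing $S$. A common point in the coset would be some $z\in S$, which is impossible because $z\in Q_z$. So at most $2^n$ of these sets already have no common point in $S$, and the corresponding caps cover $S$. ∎

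**Lemma 2.** *If the points of $X\subset Q_z$ are at pairwise $\|\cdot\|_z$-distance greater than $2/3$, then $|X|\le10^n$.*

*Proof.* Consider the convex body
$$Q'=\tfrac34Q_z+\tfrac14(z+M(z))\subset P.$$
For $u\in M(z)$ we have $z-u\in P$, so (6) gives $0\le\phi(z)-\ell_z(u)$. Hence $\ell_z(w-z)\le\phi(z)/4$ for $w\in Q'$. By (6) again, $\phi\le\frac54\phi(z)$ on $Q'$.

We now use an averaging argument as in Stein (1956). The map
$$(p,p')\mapsto\left(\frac{p+p'}2,\frac{p-p'}2\right)$$
multiplies volume by $2^{-n}$. It sends $Q'\times Q'$ into $\{(w,u):w\in Q',\ u\in M(w)\}$. Therefore
$$2^{-n}\operatorname{vol}(Q')^2\le\int_{Q'}\phi(w)^n\,dw\le\operatorname{vol}(Q')\left(\tfrac54\right)^n\operatorname{vol}(M(z)),$$
so $\operatorname{vol}(Q')\le(5/2)^n\operatorname{vol}(M(z))$.

The sets $\frac34x+\frac14z+\frac14M(z)$, $x\in X$, lie in $Q'$. They are disjoint, since their centers are more than $1/2$ apart. Each has volume $4^{-n}\operatorname{vol}(M(z))$, and the bound follows. ∎

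**Lemma 3.** *For any norm on $\ker(A)$ there is a set $R$ of $6^n-1$ moves with the following property. For every $v\in\Lambda$, some walk from $0$ to $v$ with steps in $R$ has all its points of norm at most $\frac32\|v\|$.*

*Proof.* Let $R$ contain a shortest vector from each nonzero coset of $6\Lambda$ in $\Lambda$. We use induction on $\|v\|$, which is valid because balls contain finitely many lattice points. The case $v=0$ is trivial.

For $v\ne0$, let $\rho\in R\cup\{0\}$ represent the coset of $v$, and put $v'=(v-\rho)/6\in\Lambda$. Then $\|\rho\|\le\|v\|$ and $\|v'\|\le\|v\|/3$. Step to $\rho$, and then follow the walk for $v'$ six times. Each repetition starts on the segment from $\rho$ to $v$, so at a point of norm at most $\|v\|$. Every point visited thus has norm at most $\|v\|+\frac32\|v'\|\le\frac32\|v\|$. ∎

*Proof of Theorem 1(i).* Fix $x^0\in\mathcal F$. The fiber meets at most $2^n$ cosets of $2\Lambda$. Lemma 1 therefore gives at most $4^n$ pairs $(S,z)$ such that the sets $S\cap Q_z$ cover $\mathcal F$.

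For each pair, choose a maximal set $X\subset S\cap Q_z$ with pairwise $\|\cdot\|_z$-distances greater than $2/3$. Include the following moves:

- the set $R$ of Lemma 3 for the norm $\|\cdot\|_z$;
- the vectors $(z-x')/2$ for $x'\in X$, which lie in $\Lambda$ because $z,x'\in S$;
- the vector $z-x^0$.

By Lemma 2 the total number is at most $4^n(6^n+10^n)\le2\cdot40^n$.

Let $x\in S\cap Q_z$. By maximality there is $x'\in X$ with $\|x-x'\|_z\le2/3$. Put $v=(x-x')/2\in\Lambda$. Lemma 3 gives a walk from $0$ to $v$ inside $\frac12M(z)$. By convexity,
$$\tfrac12(p+z)+\tfrac12M(z)\subset P\qquad(p\in P).$$
So this walk stays in $\mathcal F$ when it is started at either of the integer points $(x'+z)/2$ and $(x+z)/2$. These two translates give the second and third links in the chain
$$z\ \longleftrightarrow\ \frac{x'+z}2\ \longleftrightarrow\ \frac{x+z}2\ \longleftrightarrow\ x+\frac{z-x'}2\ \longleftrightarrow\ x.$$
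The first and last links are single applications of the move $(z-x')/2$. Thus $x$ is connected to $z$, and so to $x^0$. ∎

*Proof of Theorem 1(ii).* Gerencsér and Harangi (2019) proved that $\mathbb R^n$ contains a set $V$ of $2^{n-1}+1$ points, any three of which form an acute triangle. This condition is open and invariant under scaling, so we may take $V\subset\mathbb Z^n$.

Write $\operatorname{conv}(V)=\{u:Bu\le b\}$ with $B$ and $b$ integral. By adding redundant inequalities, we may assume that $B$ contains the rows of the identity matrix. Choose an integer matrix $A$ whose kernel is the column space of $B$. Then $u\mapsto b-Bu$ is an affine bijection from the integer points of $\operatorname{conv}(V)$ to the fiber of $Ab$.

Let $v,w\in V$ be distinct, and suppose that $u\ne0$ and $v+u\in\operatorname{conv}(V)$. Then $u$ is a nonzero nonnegative combination of the vectors $p-v$, $p\in V\setminus\{v\}$. Acuteness gives $\langle u,w-v\rangle>0$. If $w+u$ were also in $\operatorname{conv}(V)$, the same argument would give the opposite inequality.

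Hence each pair $\pm u$ can be applied at no more than two points of $V$. Every point of $V$ needs an applicable move, so at least $|V|/2>2^{n-2}$ moves are required. ∎

### B. Proof of Theorem 2

We use the finiteness of atomic fibers (Adams et al., 1999; Maclagan, 2001). A similar decomposition of right-hand sides was used for integer programming by Cslovjecsek et al. (2024). Sums of sets below are Minkowski sums, and the empty sum is $\{0\}$.

**Lemma 4.** *Suppose that $\ker(D)$ contains no nonzero nonnegative vector. There are fibers $E_1,\ldots,E_p$ of $D$ such that every nonempty fiber of $D$ is a sum of copies of the $E_j$.*

*Proof.* Write $F_b$ for the fiber of $D$ at $b$. Each is finite, and $F_0=\{0\}$. Call a nonempty $F_b$ with $b\neq0$ *atomic* if it is not of the form $F_{b'}+F_{b''}$ with $b',b''\ne0$. Induction on the largest $1$-norm in a fiber shows that every nonempty fiber is a sum of atomic ones.

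Let $I_b$ be the monomial ideal generated by the monomials with exponents in $F_b$. Suppose that $F_b$ and $F_{b'}$ are distinct atomic fibers with $I_b\subset I_{b'}$. Then every point of $F_b$ is coordinatewise at least some point of $F_{b'}$. This gives $F_b=F_{b'}+F_{b-b'}$, a contradiction.

Maclagan (2001, Theorem 1.1) proved that any infinite collection of monomial ideals in a polynomial ring contains two that are nested. So there are finitely many atomic fibers. ∎

Put $q=\sum_j|E_j|$, which depends only on $D$.

**Lemma 5.** *Let $\mathcal F$ be a finite nonempty fiber, in variables $(x_1,\ldots,x_G,\xi)$, of the system*
$$Dx_g=y_g\quad(g=1,\ldots,G),\qquad C\sum_gx_g+B\xi=y_0.$$
*There are $m_1,\ldots,m_p\in\mathbb N$ such that the fiber $\mathcal F'$, in variables $(w,\xi)$, of*
$$\sum_{e\in E_j}w_{je}=m_j\quad(j=1,\ldots,p),\qquad\sum_j\sum_{e\in E_j}w_{je}\,Ce+B\xi=y_0$$
*is finite and nonempty, and $\mu(\mathcal F)\le\mu(\mathcal F')+q^2G$.*

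*Proof.* By Lemma 4, write the fiber of $D$ at $y_g$ as a sum containing $m_{gj}$ copies of $E_j$. Give stratum $g$ that many *slots* of type $j$. List all $m_j=\sum_gm_{gj}$ slots of type $j$ in order of their strata.

A *filling* consists of a nonnegative integer vector $\xi$ and an element of $E_j$ in each slot of type $j$, such that
$$C(\text{sum of all slot entries})+B\xi=y_0.$$
Summing the entries within each stratum maps the fillings onto $\mathcal F$. Counting how often each $e$ occurs in slots of type $j$ maps them onto $\mathcal F'$. In particular, $\mathcal F'$ is finite and nonempty.

Two fillings with the same image in $\mathcal F'$ are joined by transpositions of adjacent slots of the same type. A transposition within a stratum does not change the point of $\mathcal F$. Any other transposition adds $e-e'$ to one stratum and subtracts it from the next stratum having slots of that type. These changes account for at most $(G-1)\sum_j\binom{|E_j|}2\le q^2G$ moves.

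Now take a smallest connecting set for $\mathcal F'$, and let $u$ be one of its moves. Write the $w$-part of $u$ as $u^+-u^-$, with $u^\pm$ nonnegative and of disjoint support. For each $j$, the vectors $u^+$ and $u^-$ have the same total $k_j$ over $E_j$. Moreover $k_j\le m_j$, because $u$ is applicable somewhere.

Fix one arrangement of the entries counted by $u^-$ in the first $k_j$ slots of each type $j$. Fix one arrangement of those counted by $u^+$ in the same slots. Replacing the first arrangement by the second, and changing $\xi$ as $u$ does, changes $(x_1,\ldots,x_G,\xi)$ by a vector $\hat u$ that does not depend on the other slots.

Whenever $u$ leads from one point of $\mathcal F'$ to another, the first point has a filling that begins with the chosen arrangement of $u^-$. Transpositions reach this filling, and $\hat u$ then leads to a filling of the second point. So the transposition moves and the vectors $\hat u$ connect $\mathcal F$. ∎

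*Proof of Theorem 2(i).* Apply Lemma 5 with no variables $\xi$. The system defining $\mathcal F'$ has $q$ columns, so Theorem 1 gives $\mu(\mathcal F)\le q^2G+2\cdot40^q$. ∎

*Proof of Theorem 2(ii).* Here "bounded" means bounded in terms of $\gamma$. Assume that $n\ge1$. Delete the coordinates on which $\ker(A)$ vanishes, since they are constant on the fiber. The kernel is spanned by $n$ circuits, whose supports now cover all coordinates. Hence $d\le\gamma n$.

By Briański et al. (2022, Theorem 5), $A$ is row-equivalent to a rational matrix of dual tree-depth at most $\gamma^2$ whose entries have bounded numerators and denominators. The depth condition means that the rows can be arranged in a rooted forest of height at most $\gamma^2$, so that the nonzero entries of each column lie on one path from a root. Replace $A$ by this matrix, clear denominators and discard zero rows. At most $\gamma^2d$ rows remain.

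Choose an integer $U$ exceeding every entry of every point of the fiber. For each column $i$, add a variable $x_i'$ and an equation $x_i+x_i'=U$. Attach this equation to the forest as a leaf below the deepest row in which column $i$ is nonzero. Add a zero row as a common root. These changes do not affect $\mu$. The resulting tree has bounded height and $O_\gamma(d)$ nodes, and its leaves are exactly the new equations.

A *block hanging from row $v$* is a set of rows and columns with three properties:

- its rows vanish outside its columns;
- its columns vanish outside its rows, the row $v$ and the ancestors of $v$;
- its own matrix has no nonzero nonnegative kernel vector.

Each leaf, with its two columns, is a block hanging from its parent. We work up the tree, replacing each subtree by a block of bounded size whose columns have bounded entries.

Suppose that this has been done for the children of $v$. Group their blocks by their own matrix $D$ and by their entries in $v$ and its ancestors. There are boundedly many groups. Apply Lemma 5 to each group in turn, treating all other rows as pooled equations and all other variables as $\xi$. This replaces the group by a bounded number of rows and columns with bounded entries. The cost is a bounded number of moves for each child of $v$.

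The new columns vanish outside the new rows, $v$ and the ancestors of $v$. Row $v$ vanishes outside the new columns, because it involves only variables arising from its own subtree. Each new column occurs in an equation $\sum_ew_{je}=m_j$, which gives the third property. So the new rows and columns, together with row $v$, form a block hanging from the parent of $v$.

The bounds grow at each level, but the number of levels is bounded. On reaching the root we have spent $O_\gamma(d)$ moves and are left with a matrix of bounded size. Theorem 1 connects its fiber with a bounded number of further moves. ∎

### C. Proof of Theorem 3

*Proof of (i).* Delete repeated columns at the cost of one move each, as in Section 3. At most $(2\Delta+1)^r$ columns remain. Put $k=\lceil6r\log_2(2r\Delta)\rceil$. Then $2k\Delta+1<(2r\Delta)^6$, so
$$W:=(2k\Delta+1)^r<2^k.$$

Order nonnegative integer vectors by $1$-norm, breaking ties lexicographically. This is a well-order and is preserved by addition. Let $\nu(b)$ be the least point of a nonempty fiber $\mathcal F_b$. Call a set $T$ of columns *reduced* if its indicator vector satisfies $1_T=\nu(A1_T)$. Subsets of reduced sets are reduced, and distinct reduced sets have distinct column sums.

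Sums of at most $k$ columns take at most $W$ values. A reduced set of size $k$ would have $2^k>W$ subsets with distinct sums, which is impossible. (This counting follows Eisenbrand and Shmonin, 2006.) So every reduced set has fewer than $k$ elements, and there are at most $W$ reduced sets.

A minimal nonreduced set $T'$ is a reduced set with one column added. There are therefore at most $(2\Delta+1)^rW$ of them. For each, include the move $\nu(A1_{T'})-1_{T'}$. If the support of $x$ is not reduced, it contains such a set $T'$, and the corresponding move is applicable and lowers $x$ in the order. Every point of $\mathcal F_y$ is thus connected to a point with reduced support.

For each reduced $T$, the points of $\mathcal F_y$ supported in $T$ form a fiber of a matrix with fewer than $k$ columns. By Theorem 1, at most $2\cdot40^k$ moves connect it. At most $W$ further moves join these fibers to one another. The total is at most
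$$d+W\left\{(2\Delta+1)^r+2\cdot40^k+1\right\}\le d+4\cdot80^k=d+(2r\Delta)^{O(r)}.\qquad∎$$

*Proof of (ii).* Let $e_i$ be the $i$th unit vector. If $\nu(b)_i>0$, then $\nu(b)-e_i=\nu(b-Ae_i)$. So all vectors $\nu(b)$ of $1$-norm at most $k$ can be computed in $k$ rounds, each involving at most $W$ values of $b$. This gives the reduced sets and the first family of moves above.

For each reduced $T$, use Theorem 4 with $s=r$ in place of Theorem 1. Its proof, in Section D, is independent of this one and also detects an empty fiber. It supplies at most $(8\Delta k)^{r+2}L=(2r\Delta)^{O(r)}L$ moves, and a point from which to form the joining move. ∎

For (iii) we build a sparse system that needs many moves and then compress its rows. The compression follows the use of coin-weighing matrices (Erdős and Rényi, 1963) by Knop et al. (2020). Below, $\mathbf 1$ is a vector of ones.

**Lemma 6.** *For every sufficiently large multiple $m$ of $6$, there is a binary matrix $H$ with $O(m)$ rows and columns, and $O(1)$ ones in each row and column, such that the fiber $\{x:Hx=\mathbf 1\}$ needs at least $2^{m/4}-1$ moves.*

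*Proof.* By Gallager (1963), there is a constant $\delta>0$ such that, for all large multiples $m$ of $6$, some binary linear code of length $m$ has the following properties. It has at least $2^{m/2}$ words and minimum distance at least $\delta m$. It is defined by parity checks on six coordinates each, with each coordinate in three checks.

There is also a graph of bounded degree on $\{1,\ldots,m\}$ in which every set $S$ of at least $\delta m$ vertices, together with its neighbors, covers at least $3m/4$ vertices. To see this, take $h$ independent random permutations and join each vertex to its images, discarding loops. For fixed $S$ and $T$ with $|S|\ge\delta m$ and $|T|\ge m/4$, the probability that all images of $S$ avoid $T$ is at most $(3/4)^{h\delta m}$. There are at most $4^m$ pairs $(S,T)$, so a large constant $h$ suffices.

Call each parity check and each edge a *constraint*. A check allows the binary patterns of even parity on its coordinates, and an edge allows all four patterns. Introduce a variable $x_i$ for each coordinate, and a variable $x_{c\sigma}$ for each constraint $c$ and allowed pattern $\sigma$. Let $Hx=\mathbf 1$ be the system
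$$\sum_\sigma x_{c\sigma}=1,\qquad x_i+\sum_{\sigma:\sigma_i=1}x_{c\sigma}=1\quad(i\in c),$$
taken over all constraints $c$. Its nonnegative integer solutions correspond bijectively to the codewords $a$, through $a_i=1-x_i$.

Suppose that a move $u$ leads from $a$ to a different codeword, and let $S$ be the set of coordinates that change. Then $|S|\ge\delta m$. The entries $u_i$ determine $S$ and the values of $a$ on $S$. For each edge $c$ meeting $S$, the unique negative entry among the $u_{c\sigma}$ determines $a$ at both ends of $c$.

So $u$ determines at least $3m/4$ coordinates of $a$, and it joins at most $2^{m/4}$ pairs of points. A connected graph on the fiber has at least $2^{m/2}-1$ edges, which proves the lemma. ∎

**Lemma 7.** *Let $\rho$ be a sufficiently large integer, let $\Delta\ge1$, and let $1\le p\le\rho\log_2(\rho\Delta)/20$. There is a $(\rho+1)\times p$ matrix $R$ with entries in $\{0,\ldots,\Delta\}$ such that $v=\mathbf 1$ is the only solution of $Rv=R\mathbf 1$ in $\mathbb N^p$.*

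*Proof.* Let the first row consist of ones. This leaves at most $4^p$ candidates $v$. Choose the remaining entries independently at random.

If $\Delta\ge\rho$, take them uniform on $\{0,\ldots,\Delta\}$. A given $v\ne\mathbf 1$ satisfies all the equations with probability at most $(\Delta+1)^{-\rho}$. Since $4^p\le\Delta^{\rho/5}$, a union bound finishes this case.

If $\Delta<\rho$, take them uniform on $\{0,1\}$. Now $4^p\le\rho^{\rho/5}$. Suppose that $v-\mathbf 1$ has $\ell\ge1$ nonzero entries. By Erdős (1945), one random equation holds with probability at most
$$\binom{\ell}{\lfloor\ell/2\rfloor}2^{-\ell}\le\min\left(\tfrac12,\ell^{-1/2}\right).$$
A candidate with $\ell\le\sqrt\rho$ is obtained from $\mathbf 1$ by at most $\sqrt\rho$ unit transfers, so there are at most $p^{2\sqrt\rho}$ such candidates. The probability that some $v\ne\mathbf 1$ survives is therefore at most
$$p^{2\sqrt\rho}\,2^{-\rho}+\rho^{\rho/5}\rho^{-\rho/4},$$
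which is less than $1$ for large $\rho$. ∎

*Proof of (iii).* Each row of the matrix $H$ in Lemma 6 shares a column with boundedly many other rows. We can therefore divide the rows into $\kappa=O(1)$ classes $H_1,\ldots,H_\kappa$, so that rows in the same class have disjoint supports. Each class has at most $c_3m$ rows, for an absolute constant $c_3$.

Put $\rho=\lfloor r/\kappa\rfloor-1$, and let $m$ be the largest multiple of $6$ with $c_3m\le\rho\log_2(\rho\Delta)/20$. For $r\ge r_0$ we have $m=\Theta(r\log(2r\Delta))$.

Choose a matrix $R_j$ from Lemma 7 for each class, and replace the equations $H_jx=\mathbf 1$ by $R_jH_jx=R_j\mathbf 1$. The fiber is unchanged, because $H_jx$ is a nonnegative integer vector. Each column of $H_j$ has at most one nonzero entry, so $R_jH_j$ has entries in $\{0,\ldots,\Delta\}$. There are at most $r$ rows in total, and we repeat one if necessary to obtain exactly $r$. Lemma 6 gives $\mu\ge2^{m/4}-1\ge(2r\Delta)^{c_2r}$. ∎

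### D. Proof of Theorem 4

We represent the points of the fiber as paths in a small dynamic program and take one move for each transition. Halving arguments of this kind are familiar in integer programming (e.g., Jansen and Rohwedder, 2019). Cifuentes and Onn (2019) used dynamic programming to compute normal forms in toric ideals.

Write the side constraints as $Cx=y_0$. The other nonzero rows fix the totals of disjoint groups of variables. For each variable in no group, add a slack variable, with zero column in $C$, and require the pair to sum to $N$. The slack coordinates can be dropped from the moves at the end. Now every variable lies in exactly one group, there are at most $2d$ variables, and each group total is at most $N$.

*Splitting the totals.* For a group of $t$ variables, let $T(m)$ be the set of vectors in $\mathbb N^t$ with sum $m$. If $m\le t$, put $m_0=m$. Otherwise let $m_0$ be whichever of $t-1$ and $t$ has the parity of $m$. We claim that
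$$T(m)=T(m_0)+\{2z:z\in T((m-m_0)/2)\}. \tag{7}$$
The right side is clearly contained in the left. Conversely, let $x\in T(m)$ have $p$ odd entries. Then $p\le m_0$ and $p\equiv m_0\pmod 2$. The vector $\lfloor x/2\rfloor$ has sum $(m-p)/2$. Remove $(m_0-p)/2$ units from it to obtain a nonnegative vector $z$. Then $z\in T((m-m_0)/2)$ and $x-2z\in T(m_0)$, which proves (7).

Applying (7) repeatedly splits the group total into *bundles*, with at most $t$ bundles of size $2^j$ for each $j=0,\ldots,L-1$. An *assignment* places each bundle wholly in one variable of its group. The vectors obtained from assignments are exactly the nonnegative integer vectors with the required group totals.

*States.* List the bundles of all groups in order of increasing size. The *state* of an assignment of the first $\ell$ bundles is $\sigma=Cx$, where $x$ is the vector that it produces. Call this partial assignment *live* if, for each $1\le i\le\ell$, the state of its first $i$ bundles is congruent to $y_0$ modulo the size of bundle $i$. Every prefix of a complete assignment with state $y_0$ is live, since the later bundle sizes are multiples of the earlier ones.

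Suppose that bundle $\ell$ has size $2^j$. There are at most $2d$ bundles of each size, so every coordinate of the state has absolute value less than $2^{j+2}\Delta d$. For a live assignment, its residue modulo $2^j$ is fixed. Hence live assignments of length $\ell$ have at most $(8\Delta d)^s$ different states.

*Moves.* Starting from the empty assignment, construct one representative $\pi(\ell,\sigma)$ for each state of a live assignment of length $\ell$. To pass from $\ell$ to $\ell+1$, extend every representative by every placement of bundle $\ell+1$, and keep the live extensions. Choose one extension with each state as the new representative. For every live extension, record the difference between its vector and that of the representative with the same state. This difference has zero group totals and is annihilated by $C$, so it is a move.

There are at most $(2d)^2L$ pairs consisting of a bundle and a placement for it. The number of recorded moves is therefore at most
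$$4d^2L(8\Delta d)^s\le(8\Delta d)^{s+2}L,$$
and the construction takes the stated time. The fiber is nonempty exactly when $y_0$ occurs as a final state. In that case its representative gives a point $x^0$ of the fiber.

*Connectivity.* Take any point of the fiber and an assignment producing it. Suppose that its first $\ell$ placements form a representative, as they do for $\ell=0$. Its first $\ell+1$ placements then form a live extension of that representative. Replace them by the representative with the same state, leaving the later placements unchanged.

The result is again a complete assignment with state $y_0$, so it produces a point of the fiber. That point differs from the previous one by a recorded move, up to sign. Continuing to the last bundle brings us to $x^0$. ∎
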